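# Perturbation Resilience of Projected Scaled Gradient Methods with Freely Varying Diagonal Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient methods for convex minimization in which a diagonal scaling matrix is chosen freely at every iteration and the iterates are summably perturbed within the feasible set. The projection is taken in the metric of the scaling. On a box, such as the nonnegative orthant, this is the projected scaled gradient (PSG) method. We assume that a solution exists, that the gradient is $L$-Lipschitz, and that the scaling entries, stepsize included, lie in $[0,\bar d]$ with $\bar d<2/L$.

Our main theorem concerns polyhedral constraints and objectives $h(Ax)+\langle c,x\rangle$, where $h$ is strongly convex with Lipschitz gradient. The iterates then converge along a path of finite length. The bound is independent of the scalings, which may oscillate, degenerate or vanish. On a box, the limit is a solution if each diagonal entry has a divergent sum. A second theorem gives finite length and convergence to a solution for general convex objectives and closed convex sets, provided the scalings stay away from zero. Convergence can fail when neither theorem applies. We also prove that summably perturbed Expectation-Maximization (EM) iterates have finite length, and that their limit is optimal if the perturbations remove only a vanishing fraction of each component.

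## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $J$ be convex and differentiable. Our subject is the problem

$$\text{minimize } J(x)\quad\text{subject to } x\in\Omega, \tag{1.1}$$

whose solution set $S$ is assumed nonempty. In image reconstruction, $\Omega$ is usually the nonnegative orthant and $J$ is a weighted least-squares (LS) or Kullback-Leibler (KL) distance. The Landweber and EM algorithms for these two models both take the PSG form

$$x^{k+1}=P_\Omega\big(x^k-\tau_kD(x^k)\nabla J(x^k)\big), \tag{1.2}$$

where $D(x^k)$ is diagonal and $P_\Omega$ is the Euclidean projection.

The superiorization methodology [5] perturbs such an iteration in order to lower a secondary criterion. It relies on *bounded perturbation resilience* (BPR), which means that summable perturbations do not destroy convergence to $S$. Jin, Censor and Jiang [14] raised the question of BPR for (1.2), with EM as the intended application. They proved it for strongly convex $J$ with Lipschitz gradient and bounded $\Omega$, under the hypothesis

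$$\sum_{k}\|\nabla J(x^k)-D(x^k)\nabla J(x^k)\|<\infty. \tag{1.3}$$

This hypothesis makes (1.2) a summable perturbation of the unscaled method. It fails for EM whenever a constraint has a nonzero multiplier at the limit.

Other convergence theories also restrict the scalings. Variable metric Fejér arguments ask that the matrices change summably, or approach the identity summably [4,7]. The error bound theory of Luo and Tseng [18], the related results on inexact iterations [16,19], and the Kurdyka-Łojasiewicz theory [1] all need steps comparable with a stationarity residual. For (1.2), this amounts to a positive lower bound on the scalings. Degenerate metrics have been treated when they come from a fixed Bregman kernel; see [6] for recent results. For perturbed EM, Luo and Zhou [17] obtain convergence under a descent inequality that involves the unknown limit. Helou, Zibetti and Miqueles [13] use diminishing stepsizes, and either assume strict convexity or modify the scaling near the boundary.

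We ask what has to be assumed about the scalings at all. The stepsize is absorbed into a diagonal matrix $D_k$ with entries in $[0,\bar d]$, where $\bar d<2/L$ and $L$ is a Lipschitz constant of $\nabla J$. We project in the metric of $D_k$, which on a box is the same as (1.2). Let $R$ be the initial distance to $S$ plus the sum of the norms of the perturbations.

* **No further assumption on the scalings is needed for the objectives of Luo and Tseng** (Theorem 3.1). Let $\Omega$ be a polyhedron and $J(x)=h(Ax)+\langle c,x\rangle$, where $h$ is strongly convex with Lipschitz gradient and $A$ is any matrix. Then
$$\sum_k\|x^{k+1}-x^k\|\le\Lambda(R+R^2),$$
with one constant $\Lambda$ for all sequences $\{D_k\}$. On a box, the limit is optimal if each diagonal entry has a divergent sum.

* **A lower bound on the scalings suffices for general convex problems** (Theorem 4.1). If the entries stay away from zero, then for every closed convex $\Omega$ and every convex $J$ with $L$-Lipschitz gradient, the length is at most $\Lambda R$ and the limit is optimal.

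The estimate behind the first theorem also covers the EM algorithm with its full step, although the KL gradient is not globally Lipschitz (Theorem 5.2). To our knowledge these results are new. Our constants grow very quickly with the dimension, and we claim no convergence rates.

The closest precedent for the first theorem is the result of Güntürk and Thao [11]: relaxed projections onto finitely many subspaces, in any order and with relaxations bounded away from $0$ and $2$, have finite length. Estimates of displacement by the square root of the lost energy appear in [15], and induction on the sets in use appears in [21]. Estimates independent of a diagonal scaling are familiar from affine scaling for linear programs [24].

The second theorem is related to the finite length of steepest descent curves and self-contracted sequences [2,8,12,20]. That theory has been extended to arbitrary norms [23], by an induction on dimension akin to ours, and to a dimension-dependent range of relaxed curves [9]. Perturbations add a difficulty that is absent there. They can raise $J$, so the same level sets may be crossed arbitrarily often.

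Section 2 defines the iteration. Sections 3 and 4 prove the two theorems for outer perturbations. Section 5 derives BPR, treats EM, and gives counterexamples that delimit the hypotheses.

## 2 Projected Scaled Gradient Methods with Arbitrary Scalings

Except when we discuss EM, $\nabla J$ is $L$-Lipschitz on $\Omega$. The optimal value is $J^*$. For $x\in\Omega$ and $D=\operatorname{diag}\{d_j\}$ with $d_j\ge0$, define

$$T_D(x):=\operatorname*{argmin}_{z\in\Omega}\Big\{\langle\nabla J(x),z-x\rangle+\sum_{j}\frac{(z_j-x_j)^2}{2d_j}\Big\}. \tag{2.1}$$

If $d_j=0$, the $j$th term stands for the constraint $z_j=x_j$.

When $\Omega$ is a *box*, that is, a product of closed and possibly unbounded intervals, we have $T_D(x)=P_\Omega(x-D\nabla J(x))$. The same holds for every $\Omega$ when $D$ is a multiple of the identity. Otherwise (2.1) is the scaled gradient projection step [4]. We use it because, on a general set, solutions need not be fixed points of (1.2).

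The iteration with outer perturbations starts at $x^0\in\Omega$ and reads

$$x^{k+1}=T_{D_k}(x^k)+e^k\in\Omega,\qquad D_k=\operatorname{diag}\{d^k_j\},\quad 0\le d_j^k\le\bar d, \tag{2.2}$$

where $0<\bar d<2/L$ and

$$R:=\operatorname{dist}(x^0,S)+\sum_{k=0}^\infty\|e^k\|<\infty. \tag{2.3}$$

The matrices $D_k$ may depend on the iterates in any way. Since $P_\Omega$ is nonexpansive, errors placed inside the projection, as in [14], are included. We analyze (2.2) under either of two conditions.

**Condition 1.** The set $\Omega$ is a polyhedron, and $J(x)=h(Ax)+\langle c,x\rangle$, where $h:\mathbb R^m\to\mathbb R$ is strongly convex with Lipschitz gradient. The constant $L$ is a Lipschitz constant of $\nabla J$ on $\mathbb R^n$.

**Condition 2.** There is $\underline d>0$ such that $d_j^k\ge\underline d$ for all $j$ and $k$.

### 2.1 Landweber-type and Coordinate Methods

The weighted LS problem on the orthant, with a positive definite weight, satisfies Condition 1 whatever the rank of $A$ and whether or not the data are consistent. Constant scalings give projected Landweber-type methods. Scalings with zero entries give coordinate and block-coordinate methods, with no restriction on the order of the blocks. The choice $d_j^k=\min\{\bar d,(x_j^k)^q/s_j^k\}$, with any $q>0$ and $s_j^k>0$, gives multiplicative and affine-scaling methods.

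### 2.2 EM-type Methods

Let $A=(a^i_j)\ge0$ have nonzero rows $a^i$ and column sums $s_j>0$, and let $b\ge0$. On the orthant, with $0\log 0=0$, put

$$J_{\rm KL}(x):=\sum_i\Big(b_i\log\frac{b_i}{\langle a^i,x\rangle}+\langle a^i,x\rangle-b_i\Big),\qquad r_j(x):=\frac1{s_j}\sum_{i:\,b_i>0}\frac{b_ia_j^i}{\langle a^i,x\rangle}.$$

Then $\partial_jJ_{\rm KL}=s_j(1-r_j)$. The scaling $d_j=\omega_jx_j/s_j$ with $0<\omega_j\le1$ gives the step

$$x_j\mapsto x_j\big(1+\omega_j(r_j(x)-1)\big). \tag{2.4}$$

The EM algorithm is the case $\omega_j=1$.

## 3 Convergence with Outer Perturbations and Degenerate Scalings

The property of a diagonally scaled step that we exploit is that every part of it is again a descent step. We may therefore regard the motion of one coordinate as a perturbation of the others and argue by induction. For this reason perturbations enter the proof even when all $e^k$ vanish.

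### 3.1 Preliminary Results

Consider a function

$$F(\xi)=h(B\xi)+\langle\tilde c,\xi\rangle,\qquad \xi\in\mathbb R^p, \tag{3.1}$$

where $h$ is $\mu$-strongly convex with $L_h$-Lipschitz gradient, and put $g:=\nabla F$. For $I\subseteq\{1,\dots,p\}$, the vector $v_I$ is obtained from $v$ by setting the entries outside $I$ to zero. The matrix $B_I$ is obtained likewise from the columns of $B$.

**Definition 3.1.** Let $\sigma>0$. A vector $\Delta$ is a *$\sigma$-admissible step at $\xi$* if $\sigma|\Delta_i|\le|g_i(\xi)|$ for all $i$, and

$$F(\xi)-F(\xi+\Delta_I)\ge\sigma\sum_{i\in I}|g_i(\xi)\Delta_i|\quad\text{for all } I\subseteq\{1,\dots,p\}. \tag{3.2}$$

Its *dissipation* is $\sum_i|g_i(\xi)\Delta_i|$.

If $\Delta$ is admissible at $\xi$, then so is every $\Delta_I$. Call $I$ *consistent* if $\tilde c_I\in\operatorname{range}B_I^T$. Subsets of consistent sets are consistent.

**Lemma 3.1.** *If $I$ is not consistent, then $\inf_\xi\|g_I(\xi)\|_\infty>0$. If $I$ is consistent, then*

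$$\rho_I(\xi):=\Big(F(\xi)-\min_vF(\xi+v_I)\Big)^{1/2}$$

*is well defined, and there is $C_0>0$ such that, for all $\xi$ and $\xi'$,*

$$\rho_I(\xi)\le C_0\|g_I(\xi)\|_\infty,\qquad|\rho_I(\xi)-\rho_I(\xi')|\le C_0\|\xi-\xi'\|_1. \tag{3.3}$$

*Proof.* The vector $g_I(\xi)$ lies in $\tilde c_I+\operatorname{range}B_I^T$. This gives the first assertion.

Now let $\tilde c_I=B_I^Tq$, and put $\tilde h:=h+\langle q,\cdot\rangle$ and $V:=\operatorname{range}B_I$. Let $\pi(y)$ minimize $\tilde h$ on $y+V$, and put $\varphi(y):=\tilde h(y)-\tilde h(\pi(y))$. Then $\rho_I(\xi)^2=\varphi(B\xi)$. Strong convexity on $y+V$ gives

$$\frac\mu2\|y-\pi(y)\|^2\le\varphi(y)\le\frac1{2\mu}\|P_V\nabla\tilde h(y)\|^2.$$

We have $g_I(\xi)=B_I^TP_V\nabla\tilde h(B\xi)$, and $B_I^T$ is injective on $V$. The first inequality in (3.3) follows.

The function $\tilde h\circ\pi$ is convex. It lies below the smooth function $y'\mapsto\tilde h(y'+\pi(y)-y)$ and touches it at $y$. Hence it is differentiable at $y$, with gradient $\nabla\tilde h(\pi(y))$. Therefore

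$$\|\nabla\varphi(y)\|\le L_h\|y-\pi(y)\|\le L_h\sqrt{2\varphi(y)/\mu}.$$

So $\sqrt{\varphi+\varepsilon}$ is Lipschitz uniformly in $\varepsilon>0$, and we let $\varepsilon\to0$. ∎

The next lemma removes both the constraints and the scaling from the problem. It uses the conformal decompositions of Rockafellar [22].

**Lemma 3.2.** *Assume Condition 1, and put $\sigma:=\min\{1/\bar d,\,1-L\bar d/2\}$. There is a matrix $W$, depending only on $\Omega$, with unit columns $w^1,\dots,w^p$ that include the coordinate vectors, such that $F(\xi):=J(W\xi)$ has the following property. If $x=W\xi\in\Omega$ and $0\le d_j\le\bar d$ for all $j$, then $T_D(x)=W(\xi+\Delta)$ for some $\sigma$-admissible step $\Delta$ at $\xi$.*

*Proof.* Write $\Omega=\{x\mid Zx\le\zeta\}$. Say that $w$ *conforms* to $v$ if every nonzero entry of $(w,Zw)$ has the same strict sign as the corresponding entry of $(v,Zv)$. The vectors conforming to $v$ form a polyhedral cone that contains $v$, and only finitely many such cones occur. Let the columns of $W$ be the coordinate vectors together with finitely many unit generators of each cone.

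Put $v:=T_D(x)-x$. Then $v=W\Delta$ for some $\Delta\ge0$ such that $w^i$ conforms to $v$ whenever $\Delta_i>0$. These $w^i$ lie in one orthant, so their mutual inner products are nonnegative.

Let $\Delta_i>0$ and $0\le t\le\Delta_i$. Each entry of $Z(v-tw^i)$ lies between $0$ and the corresponding entry of $Zv$. Hence $x+v-tw^i\in\Omega$. Also, $w^i_j=0$ if $d_j=0$. Differentiating the objective of (2.1) along this segment at $t=0$ gives

$$-g_i(\xi)=-\langle\nabla J(x),w^i\rangle\ge\sum_{j:\,d_j>0}\frac{v_jw_j^i}{d_j}\ge\frac{\langle v,w^i\rangle}{\bar d}\ge\frac{\Delta_i}{\bar d}.$$

For any $I$, it follows that

$$q_I:=\sum_{i\in I}|g_i(\xi)\Delta_i|\ge\frac{\langle v,W\Delta_I\rangle}{\bar d}\ge\frac{\|W\Delta_I\|^2}{\bar d}.$$

The descent lemma now yields $F(\xi)-F(\xi+\Delta_I)\ge q_I-\frac L2\|W\Delta_I\|^2\ge\sigma q_I$. ∎

### 3.2 Convergence Analysis

A *path* is a finite sequence in $\mathbb R^p$ whose steps are labelled either as $\sigma$-admissible steps or as *error steps*. Error steps are arbitrary. We write $\ell$ for the total length of the path and $E$ for the total length of its error steps, both in the norm $\|\cdot\|_1$. We write $Q$ for the total dissipation of its admissible steps.

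**Proposition 3.1.** *Let $F$ be as in (3.1). Put $\chi_I:=0$ if $I$ is consistent, and $\chi_I:=1$ otherwise. There is a constant $\Lambda$, depending only on $F$ and $\sigma$, such that every path whose admissible steps are supported in $I$ satisfies*

$$\ell\le\Lambda\big(\sqrt Q+\chi_IQ+E\big). \tag{3.4}$$

*Proof.* We use induction on $|I|$. For $I=\emptyset$ we have $\ell=E$. Suppose that (3.4) holds with the constant $\Lambda'$ for all proper subsets of $I$. Choose $K>0$ such that $\|g(\xi)-g(\xi')\|_\infty\le K\|\xi-\xi'\|_1$.

Divide the path into consecutive *epochs* as follows. Let $\gamma_s$ be the value of $\|g_I\|_\infty$ at the first point of epoch $s$. The epoch ends with the first step after which its length exceeds $\gamma_s/(2K)$, and it is then called *complete*. Only the last epoch can be incomplete. Denote the quantities belonging to epoch $s$ by $\ell_s$, $Q_s$ and $E_s$.

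**Step 1: one epoch.** Choose $j\in I$ with $|g_j|=\gamma_s$ at the first point of the epoch. At the starting point of each of its steps,

$$|g_j|\ge\gamma_s/2,\qquad\|g_I\|_\infty\le2\gamma_s. \tag{3.5}$$

Let $M$ be the sum of $|\Delta_j|$ over the admissible steps of the epoch. By (3.5), $M\gamma_s\le2Q_s$. Treating the last step separately, we also have $M\le C_1\gamma_s$, where $C_1:=1/(2K)+2/\sigma$. Thus $M^2\le2C_1Q_s$.

Replace each admissible step $\Delta$ by the admissible step $\Delta_{I\setminus\{j\}}$ followed by the error step $\Delta_{\{j\}}$. This preserves the length, does not increase the dissipation, and adds $M$ to the error. Since $\chi_{I\setminus\{j\}}\le\chi_I$, the induction hypothesis gives

$$\ell_s\le C_2\big(\sqrt{Q_s}+\chi_IQ_s+E_s\big),\qquad C_2:=\Lambda'\big(1+\sqrt{2C_1}\big). \tag{3.6}$$

If $\gamma_s=0$, then $Q_s=0$, and we read $Q_s/\gamma_s$ as $0$. For a complete epoch,

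$$C_2\sqrt{Q_s}\le\frac{\gamma_s}{4K}+KC_2^2\frac{Q_s}{\gamma_s}\le\frac{\ell_s}2+KC_2^2\frac{Q_s}{\gamma_s}.$$

Hence every complete epoch satisfies

$$\ell_s\le2KC_2^2\,\frac{Q_s}{\gamma_s}+2C_2(\chi_IQ_s+E_s). \tag{3.7}$$

**Step 2: summation.** An incomplete epoch is covered by (3.6). We may therefore assume that the first epoch is complete. By (3.7), it remains to bound $\sum_sQ_s/\gamma_s$.

If $I$ is not consistent, Lemma 3.1 bounds $\gamma_s$ away from zero. The sum is then at most a constant times $Q$.

Let $I$ be consistent. An admissible step with dissipation $q$ lowers $\rho_I^2$ by exactly the decrease of $F$, hence by at least $\sigma q$. If the step belongs to epoch $s$, then $\rho_I\le2C_0\gamma_s$ at its starting point. So it lowers $\rho_I$ by at least $\sigma q/(4C_0\gamma_s)$. Error steps raise $\rho_I$ by at most $C_0E$ in total. At the first point of the path, $\rho_I\le C_0\gamma_1\le2C_0K\ell_1$. Since $\rho_I\ge0$, we obtain

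$$\sum_s\frac{Q_s}{\gamma_s}\le\frac{4C_0^2}\sigma\,(2K\ell_1+E).$$

Bounding $\ell_1$ by (3.6) completes the induction. ∎

We can now prove the main result.

**Theorem 3.1.** *Assume Condition 1. There is a constant $\Lambda$, depending only on $J$, $\Omega$ and $\bar d$, such that every sequence satisfying (2.2)–(2.3) obeys*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\Lambda(R+R^2). \tag{3.8}$$

*In particular, the sequence converges. Its limit belongs to $S$ in each of the following cases:*

*(a) $\Omega$ is a box and $\sum_kd_j^k=\infty$ for every $j$;*

*(b) $\sum_k\min_jd_j^k=\infty$.*

*Proof.* Below, $C$ denotes constants that depend only on $J$, $\Omega$ and $\bar d$. Let $x^*\in S$ be nearest to $x^0$, and put $g^*:=\nabla J(x^*)$. Convexity, smoothness and optimality give, for $x\in\Omega$,

$$\|\nabla J(x)-g^*\|^2\le2L\big(J(x)-J^*-\langle g^*,x-x^*\rangle\big)\le2L(J(x)-J^*). \tag{3.9}$$

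In particular, $g^*$ is the same for all points of $S$.

**Step 1: finite length.** Consider the points

$$x^*,\ x^0,\ T_{D_0}(x^0),\ x^1,\ T_{D_1}(x^1),\ \dots,\ x^N.$$

By Lemma 3.2, they are the image under $W$ of a path for $F=J\circ W$, which has the form (3.1). We lift $x^0-x^*$ and the $e^k$ by means of the coordinate columns of $W$, so that $E\le\sqrt nR$. The Euclidean length of the image is at most $\ell$.

Let $\Pi$ be the sum of the increases of $J$ over those error steps that raise it. The other steps do not raise $J$, and the path starts at $x^*$. Hence $J-J^*\le\Pi$ at all its points, and $\sigma Q\le\Pi$. By convexity and (3.9),

$$\Pi\le\big(\|g^*\|+\sqrt{2L\Pi}\big)R\le\|g^*\|R+\Pi/2+LR^2.$$

Consequently,

$$\sigma Q\le\Pi\le2\|g^*\|R+2LR^2. \tag{3.10}$$

Proposition 3.1 gives $\ell\le C(\sqrt R+R^2)$, uniformly in $N$. This proves finite length. It also proves (3.8) when $R$ exceeds any fixed positive threshold.

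**Step 2: small $R$.** Let $I:=\{i\mid\langle g^*,w^i\rangle=0\}$. Since $g_I$ vanishes at the first point of the path, $I$ is consistent and $\rho_I$ vanishes there. By (3.9) and (3.10), if $R$ is below a suitable threshold, then $|g_i|\ge|\langle g^*,w^i\rangle|/2$ along the path for all $i\notin I$. The admissible steps therefore move these coordinates by at most $CQ$ in total, which is at most a constant times $R$.

Split these motions off as error steps. The new path has the same length, has error $E'\le CR$, and has its admissible steps supported in $I$. Along it $\rho_I\le C_0E'$, so its error steps raise $\rho_I^2$ by at most $2C_0^2E'^2$ in total. Its dissipation thus satisfies $\sigma Q'\le2C_0^2E'^2$. Now (3.4) with $\chi_I=0$ gives $\ell\le CR$, and (3.8) is proved.

**Step 3: optimality.** Suppose that the limit $\bar x$ is not in $S$. Choose $z\in\Omega$ with $\langle\nabla J(\bar x),z-\bar x\rangle<0$. In case (b), put $u^k:=z-x^k$ and $m_k:=\min_jd_j^k$. In case (a), choose $j$ with $\partial_jJ(\bar x)(z_j-\bar x_j)<0$, and put $u^k:=(z-x^k)_{\{j\}}$ and $m_k:=d_j^k$.

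In both cases $x^k+u^k\in\Omega$. There are $\alpha,\alpha'>0$ such that $\langle\nabla J(x^k),u^k\rangle\le-\alpha$ and $\|u^k\|^2\le\alpha'$ for large $k$. Put $\theta:=\min\{\alpha/\alpha',1/\bar d\}$. Comparison with the point $x^k+\theta m_ku^k$ in (2.1) gives

$$\langle\nabla J(x^k),x^k-T_{D_k}(x^k)\rangle\ge\theta\alpha m_k/2.$$

The left-hand side is summable by (2.3) and (3.8). This contradicts $\sum_km_k=\infty$. ∎

## 4 Convergence with Outer Perturbations for General Convex Problems

Under Condition 2 alone there is no counterpart of Lemma 3.1. We work instead with half-spaces that separate an iterate from lower level sets.

### 4.1 Preliminary Results

**Definition 4.1.** Let $0<\delta\le1$. A *$\delta$-chain* consists of points $z^0,\dots,z^N\in\mathbb R^n$, real *heights* $f_0,\dots,f_N$, and step lengths $\ell_k\ge\|z^{k+1}-z^k\|$. Each step is labelled as an *error step* or a *cutting step*. A cutting step $k$ carries an affine function $\phi_k$ whose gradient $u_k$, called its *normal*, is a unit vector, and

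$$\phi_k(z^k)\ge\delta\ell_k,\qquad\phi_k(z^i)\le0\ \text{ whenever } f_i\le f_{k+1}. \tag{4.1}$$

We write $\ell$ for the total length, $E$ for the length of the error steps, and $G$ for the maximum of $0$ and the numbers $\phi_k(z^0)$.

A stretch of consecutive steps is again a chain, and a cutting step may be relabelled as an error step. If a chain starts at one of its lowest points, then $G=0$.

We say that a set $U$ of unit vectors *has constant $\Lambda\ge1$* if $\ell\le\Lambda(G+E)$ for every $\delta$-chain with normals in $U$. The empty set has constant $1$. A *cap of radius $\varepsilon$* is the set of unit vectors within distance $\varepsilon$ of a given unit vector.

**Lemma 4.1.** *If $U$ has constant $\Lambda$, then its union with a cap of radius $\varepsilon\le\delta/(4\Lambda)$ has constant $6\Lambda^2/\delta$. Consequently, for every $m$ there are $\varepsilon(m,\delta)>0$ and $\Gamma(m,\delta)$ such that every union of at most $m$ caps of radius $\varepsilon(m,\delta)$ has constant $\Gamma(m,\delta)$.*

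*Proof.* Let $w$ be the center of the cap. Let $k_1<\dots<k_r$ be the cutting steps with normals outside $U$; we may assume $r\ge1$. Let $M$ be their total length. Relabelling them as errors gives

$$\ell\le\Lambda(G+E+M). \tag{4.2}$$

Put $p_i:=z^{k_i}$. Let $E_0$ be the error length before step $k_1$, and let $E_i$ be the error length between steps $k_i$ and $k_{i+1}$. Then $\|p_1-z^0\|\le\Lambda(G+E_0)$.

For $i<r$, let $q_i$ be a lowest point among $z^{k_i+1},\dots,z^{k_{i+1}}$. The stretch from $q_i$ to $p_{i+1}$ has normals in $U$ and starts at a lowest point. Hence $\|p_{i+1}-q_i\|\le\Lambda E_i$. Moreover, $\phi_{k_i}(q_i)\le0$ by (4.1). Therefore

$$\langle u_{k_i},p_i-p_{i+1}\rangle\ge\delta\ell_{k_i}-\Lambda E_i\qquad(i<r).$$

By the definition of $G$, we also have $\langle u_{k_r},p_r-z^0\rangle\ge\delta\ell_{k_r}-G$.

Replacing all these normals by $w$ costs at most $2\varepsilon\ell$ in total. The left-hand sides then telescope to $\langle w,p_1-z^0\rangle$, and we obtain

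$$\delta M\le2\Lambda(G+E)+2\varepsilon\ell.$$

Substitution in (4.2) gives $\ell\le3\Lambda^2(G+E)/\delta+\ell/2$. This is the first assertion. The second follows by adding caps one at a time. ∎

The admissible radii shrink too quickly for Lemma 4.1 to cover the sphere. We overcome this by merging steps so that the merged normals lie very close to a finite set chosen in advance.

**Proposition 4.1.** *There is a constant $\Lambda(n,\delta)$ such that every $\delta$-chain in $\mathbb R^n$ satisfies $\ell\le\Lambda(n,\delta)(G+E)$.*

*Proof.* For a subspace $V$, let $U(V,\varepsilon)$ be the set of unit vectors within distance $\varepsilon$ of $V$. We show by induction on $\nu$ that there are $\varepsilon_\nu\in(0,1/2]$ and $\Lambda_\nu$ such that $U(V,\varepsilon_\nu)$ has constant $\Lambda_\nu$ whenever $\dim V=\nu$. The case $\nu=n$ is the proposition. For $\nu=0$ and $\varepsilon_0=1/2$, the set is empty.

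Let $\nu\ge1$, and write $\varepsilon':=\varepsilon_{\nu-1}$ and $\Lambda':=\Lambda_{\nu-1}$. Put

$$C:=\frac{3\Lambda'}\delta,\qquad\delta':=\frac1{5C},\qquad\eta:=\frac{\varepsilon'}{8\nu C}.$$

Let $m$ be the number of points of $\eta\mathbb Z^\nu$ with norm at most $2$, and set

$$\varepsilon_\nu:=\min\{\varepsilon'/2,\ \varepsilon(m,\delta')/4\}.$$

Fix $V$ of dimension $\nu$, identify it with $\mathbb R^\nu$ by an orthonormal basis, and take a chain with normals in $U(V,\varepsilon_\nu)$.

**Step 1: blocks.** Call a stretch *flat* if its normals lie in $U(V',\varepsilon')$ for some subspace $V'$ of dimension $\nu-1$. Starting at $z^0$, cut the chain into successive shortest non-flat stretches, called *blocks*, and a flat remainder, which may be empty.

Suppose that a stretch becomes flat when its last step is deleted. Its own quantities $\hat\ell,\hat G,\hat E$ then satisfy

$$\hat\ell\le C(\hat G+\hat E). \tag{4.3}$$

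Indeed, if the last step is an error step, the whole stretch is flat. Otherwise the preceding steps have length $\ell'\le\Lambda'(\hat G+\hat E)$, and by (4.1) the last step has length at most $(\hat G+\ell')/\delta$.

**Step 2: merging a block.** Consider a block from $z^a$ to $z^b$, with quantities $\hat\ell,\hat G,\hat E$. If $\hat\ell\le2C\hat E$, replace it by one error step of length $\hat\ell$.

Otherwise, (4.3) shows that some cutting step $k^*$ of the block has $\phi_{k^*}(z^a)>\hat\ell/(2C)$. Let $z^j$ be a lowest point of the block. By (4.3), the stretch from $z^j$ to $z^b$ has length at most $C\hat E$. Replace it by one error step of the same length.

Replace the stretch from $z^a$ to $z^j$ by one step of the same length, carrying the function $\phi/\|\nabla\phi\|$, where

$$\phi:=\phi_{k^*}+\sum_k\lambda_k\phi_k,\qquad\lambda_k\ge0,\quad\sum_k\lambda_k\le\frac1{4C}.$$

The sums run over the cutting steps of the block, and the weights are chosen in Step 3. For any such weights, $3/4\le\|\nabla\phi\|\le5/4$. Since $\phi_k(z^a)\ge-\hat\ell$, we have $\phi(z^a)\ge\hat\ell/(4C)$. Also, $\phi\le0$ at every point of the chain that is not higher than $z^j$. So the new step is a cutting step with parameter $\delta'$. Its affine function is at most $2G$ at $z^0$.

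**Step 3: choosing the normal.** Let $Y\subseteq V$ be the convex hull of $0$ and the projections $P_Vu_k$ of the normals of the block. Take a unit vector $v\in V$. As the block is not flat, one of its normals satisfies

$$\varepsilon'<\operatorname{dist}(u_k,V\cap v^\perp)\le|\langle u_k,v\rangle|+\varepsilon_\nu.$$

Thus $|\langle u_k,v\rangle|>\varepsilon'/2$. Since $v$ is arbitrary, $Y-Y$ contains the ball of radius $\varepsilon'/2$ in $V$. So $Y$ contains a segment of length $\varepsilon'/2$ parallel to each coordinate axis. Averaging these $\nu$ segments shows that $Y$ contains an axis-parallel cube of side $\varepsilon'/(2\nu)$.

It follows that $P_Vu_{k^*}+Y/(4C)$ contains a point $y\in\eta\mathbb Z^\nu$. Choose the weights so that $P_V\nabla\phi=y$. Then $\|\nabla\phi-y\|\le5\varepsilon_\nu/4$ and $0<\|y\|\le2$. Moreover,

$$\left\|\frac{\nabla\phi}{\|\nabla\phi\|}-\frac y{\|y\|}\right\|\le\frac{2\|\nabla\phi-y\|}{\|\nabla\phi\|}\le4\varepsilon_\nu\le\varepsilon(m,\delta').$$

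**Step 4: conclusion.** The merged blocks form a $\delta'$-chain with error length at most $2CE$. Its normals lie in at most $m$ caps of radius $\varepsilon(m,\delta')$. By Lemma 4.1, its length satisfies $\ell^\circ\le\Gamma(m,\delta')(2G+2CE)$. The flat remainder starts within distance $\ell^\circ$ of $z^0$, so its length is at most $\Lambda'(G+\ell^\circ+E)$. Adding these two bounds gives $\Lambda_\nu$. ∎

### 4.2 Convergence Analysis

**Theorem 4.1.** *Let $\Omega$ be closed and convex, let $J$ be convex with $L$-Lipschitz gradient on $\Omega$, let $S\ne\emptyset$, and assume Condition 2. Every sequence satisfying (2.2)–(2.3) converges to a point of $S$, and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\Lambda R,$$

*where $\Lambda$ depends only on $n$, $L\underline d$ and $L\bar d$.*

*Proof.* Let $z^0\in S$ be nearest to $x^0$, and put

$$z^{k+1}:=T_{D_k}(x^k),\qquad\epsilon_k:=\|x^k-z^k\|,\qquad t_k:=\|z^{k+1}-z^k\|.$$

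Then $\sum_k\epsilon_k=R$. Set $\eta_1:=1/\bar d-L/2$, $\eta_2:=1/\underline d+L$ and $\kappa:=\eta_2/\eta_1\ge1$. The optimality condition of (2.1) is

$$\langle\nabla J(x^k)+D_k^{-1}(z^{k+1}-x^k),\,z-z^{k+1}\rangle\ge0\qquad(z\in\Omega). \tag{4.4}$$

Take $z=z^k$, replace $x^k$ by $z^k$ at a cost of at most $\eta_2\epsilon_kt_k$, and apply the descent lemma. As in [14, Proposition 3.1], this gives

$$J(z^k)-J(z^{k+1})\ge\eta_1t_k^2-\eta_2\epsilon_kt_k. \tag{4.5}$$

Put $w^{k+1}:=\nabla J(z^{k+1})-\nabla J(x^k)-D_k^{-1}(z^{k+1}-x^k)$. By (4.4) and convexity, for $k\ge1$ and $z\in\Omega$,

$$J(z)\ge J(z^k)+\langle w^k,z-z^k\rangle,\qquad\|w^k\|\le\eta_2(t_{k-1}+\epsilon_{k-1}). \tag{4.6}$$

Call step $k$ *clean* if $t_k>2\kappa\epsilon_k$. By (4.5), a clean step lowers $J$ by at least $\eta_1t_k^2/2>0$. In particular, step $0$ is not clean.

Partition the first $N$ steps into groups. Step $k$ joins the group of step $k-1$ exactly when both are clean and $t_k<t_{k-1}/2$. A group that starts with step $k$ has length at most $2t_k$. We regard the groups as the steps of a chain, with heights given by $J$. There are three cases for the first step $k$ of a group.

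1. *Step $k$ is not clean.* The group consists of this step alone. Label it as an error step; its length is at most $2\kappa\epsilon_k$.

2. *Step $k$ is clean and $3t_k<t_{k-1}+\epsilon_{k-1}$.* If step $k-1$ were clean, then $t_k<t_{k-1}/2$, and $k$ would not start a group. Hence $t_{k-1}\le2\kappa\epsilon_{k-1}$. Label the group as an error step; its length is at most $2\kappa\epsilon_{k-1}$.

3. *Step $k$ is clean and $3t_k\ge t_{k-1}+\epsilon_{k-1}$.* By (4.6), the function $z\mapsto\langle w^k,z-z^k\rangle+\eta_1t_k^2/2$ is nonpositive at all points of $\Omega$ that are not higher than the end of the group. In particular, $w^k\ne0$. After division by $\|w^k\|\le3\eta_2t_k$, its value at $z^k$ is at least $t_k/(6\kappa)$. The group is thus a cutting step with $\delta:=1/(12\kappa)$.

The chain starts in $S$, so $G=0$, and its error length is at most $4\kappa R$. Proposition 4.1 gives $\sum_{k<N}t_k\le4\kappa\Lambda(n,\delta)R$ for every $N$. The length bound follows from $\|x^{k+1}-x^k\|\le t_k+\epsilon_k+\epsilon_{k+1}$.

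Hence $\{x^k\}$ and $\{z^k\}$ have a common limit. Since $w^k\to0$, (4.6) shows that it belongs to $S$. ∎

Under (1.3) and with bounded stepsizes, the step (1.2) differs summably from $T_{\tau_kI}(x^k)$, on any closed convex set. Theorem 4.1 therefore contains the convergence theorem of [14] for outer perturbations, without strong convexity.

## 5 Bounded Perturbation Resilience

### 5.1 From Outer to Inner Perturbations

In superiorization, the algorithmic operator is applied to

$$y^k=x^k+\beta_kv^k,\qquad\sup_k\|v^k\|<\infty,\quad\beta_k\ge0,\quad\sum_k\beta_k<\infty. \tag{5.1}$$

Since our scalings are arbitrary, the passage to such perturbations needs neither a bounded $\Omega$ nor continuous dependence of the scaling on the iterate.

**Theorem 5.1.** *Let $x^{k+1}=T_{D_k}(y^k)$, where $y^k\in\Omega$ satisfies (5.1) and $0\le d_j^k\le\bar d<2/L$. Under Condition 1 or Condition 2, the sequence $\{x^k\}$ has finite length. Its limit belongs to $S$ under Condition 2, and also under Condition 1 together with (a) or (b) of Theorem 3.1. In these cases the method is bounded perturbation resilient.*

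*Proof.* The sequence $\{y^k\}$ satisfies (2.2) with $e^k=\beta_{k+1}v^{k+1}$, and $\sum_k\|x^k-y^k\|<\infty$. Apply Theorem 3.1 or Theorem 4.1. ∎

### 5.2 The EM Algorithm

**Theorem 5.2.** *In the setting of Subsection 2.2, let*

$$x_j^{k+1}=y_j^k\big(1+\omega_j^k(r_j(y^k)-1)\big),\qquad0<\underline\omega\le\omega_j^k\le1,$$

*where $y^k\ge0$ satisfies (5.1) and $J_{\rm KL}(y^k)<\infty$. Then $\{x^k\}$ has finite length and converges to a fixed point of EM.*

*If, in addition, $x^0>0$ and $y^k\ge(1-\eta_k)x^k$ componentwise, with $0\le\eta_k<1$ and $\eta_k\to0$, then the limit minimizes $J_{\rm KL}$ on the orthant.*

*Proof.* **Step 1: localization.** Since $y_jr_j(y)\le\sum_ib_i/s_j$, we have $x_j^{k+1}\le\max\{y_j^k,\sum_ib_i/s_j\}$. By (5.1), both sequences are bounded. If $b_i>0$, keeping only the $i$th term of each $r_j$ gives

$$\langle a^i,x^{k+1}\rangle\ge\underline\omega\,b_i\min\{a_j^i/s_j\mid a_j^i>0\}>0.$$

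Discard finitely many iterations. The numbers $\langle a^i,y^k\rangle$ with $b_i>0$ then lie in a compact subset of $(0,\infty)$. Hence $r_j(y^k)\le\bar r$ for some $\bar r\ge1$. Also, $r_j(y^k)$ stays away from zero whenever $a_j^ib_i>0$ for some $i$.

Put $\Delta^k:=x^{k+1}-y^k$. The $j$th entry of $y^k+\Delta_I^k$ is at least $\min\{1,r_j(y^k)\}\,y_j^k$. So all the numbers $\langle a^i,y^k+\Delta^k_I\rangle$ with $b_i>0$ lie in one compact interval in $(0,\infty)$. Outside this interval, replace $-b_i\log t$ by its second-order Taylor polynomials at the endpoints. Up to an additive constant, this turns $J_{\rm KL}$ into a function $F$ of the form (3.1), with the same values and gradients at all points $y^k+\Delta_I^k$. Rows with $b_i=0$ contribute only to the linear term.

**Step 2: admissibility.** Drop the index $k$. We have

$$|\Delta_j|\le(y_j/s_j)|g_j(y)|,\qquad|g_j(y)\Delta_j|=\omega_js_jy_j(r_j-1)^2.$$

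Put $\psi_j(u):=u-r_j\log(1+u)$, with the logarithm omitted if $r_j=0$. This function is convex and vanishes at $0$. Jensen's inequality, used as by De Pierro [10], gives

$$J_{\rm KL}(y+\Delta_I)-J_{\rm KL}(y)\le\sum_{j\in I}s_jy_j\,\psi_j\big(\omega_j(r_j-1)\big)\le-\sum_{j\in I}\omega_js_jy_j\,(r_j\log r_j-r_j+1).$$

On $[0,\bar r]$ we have $r\log r-r+1\ge(r-1)^2/(2\bar r)$. Hence the steps $\Delta^k$ are $\sigma$-admissible for one $\sigma>0$.

The path $y^k,x^{k+1},y^{k+1},\dots$ is bounded and has summable error steps. Since $F$ is bounded and Lipschitz on bounded sets, (3.2) shows that its total dissipation is finite. Proposition 3.1 gives finite length.

**Step 3: the limit.** Since $\Delta^k\to0$, the limit $\bar x$ satisfies $\bar x_j(r_j(\bar x)-1)=0$ for all $j$. It is therefore a fixed point of EM.

Under the additional assumption, suppose that $r_j(\bar x)>1$ for some $j$. Then $r_j$ is positive wherever it is defined, so $x_j^k>0$ for all $k$. Furthermore,

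$$\liminf_{k\to\infty}\frac{x_j^{k+1}}{x_j^k}\ge1+\underline\omega\,(r_j(\bar x)-1)>1,$$

which contradicts boundedness. Hence $\nabla J_{\rm KL}(\bar x)\ge0$, and $\bar x$ satisfies the Karush-Kuhn-Tucker conditions. ∎

The additional assumption can be enforced by clipping the negative entries of each perturbation, and $\{\eta_k\}$ need not be summable.

Some safeguard of this kind is necessary. Let $A$ have rows $(2/3,1/3)$ and $(1/3,2/3)$, and let $b=(1/2,1/2)$. The EM map is smooth near its nonoptimal fixed point $(1,0)$. The positive points $y^k=(1,2^{-k})$ give $x^{k+1}=(1,0)+O(2^{-k})$. So (5.1) holds, and the limit is not optimal.

### 5.3 Counterexamples

**Example 5.1 (Conditions 1 and 2 cannot both be dropped).** The circling mechanism here is that of the Gauss-Seidel example of Bolte and Pauwels [3]. On $\Omega=[-2,2]^2$, let

$$J(x)=\frac{(x_2-1)_+^2}{3+x_1}+\frac{(x_1-1)_+^2}{3-x_2}+\frac{(-x_2-1)_+^2}{3-x_1}+\frac{(-x_1-1)_+^2}{3+x_2}.$$

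This function is convex, has a Lipschitz gradient on $\Omega$, and is invariant under quarter turns. Its solution set is $[-1,1]^2$.

For fixed $x_2>1$ and all $x_1\in[-2,1]$, we have $\partial_1J\le-(x_2-1)^2/16$. So finitely many unperturbed steps with $D_k=\operatorname{diag}\{\bar d,0\}$ lead to $x_1>1$. By symmetry, finitely many steps with $D_k=\operatorname{diag}\{0,\bar d\}$ then lead to $x_2<-1$, and so on. The iterates circle the square forever, although hypothesis (a) of Theorem 3.1 holds.

**Example 5.2 (Theorem 3.1 needs diagonal matrices).** Let $J(x)=\|x\|^2/2$ on $\mathbb R^2$, and let $x^0\ne0$. Choose symmetric matrices $D_k$ such that $I-D_k$ is the orthogonal projection onto the line at angle $1/(k+2)$ counterclockwise from $x^k$. Their eigenvalues are $0$ and $1$, while $2/L=2$. The iterates $x^{k+1}=x^k-D_k\nabla J(x^k)$ turn through an infinite angle, and their norms tend to $\|x^0\|\prod_k\cos\frac1{k+2}>0$. They do not converge.

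**Example 5.3 (An Armijo test cannot replace $\bar d<2/L$).** Let $J(x)=\frac12(x_1-x_2)^2+x_3$ on $\{x\in\mathbb R^3\mid x_3\ge0\}$, which satisfies Condition 1. Start with $x_1-x_2=1/2$, and choose

$$d_1^k+d_2^k=1+\frac{k+2}{k+3},\qquad d_2^k-d_1^k=\frac{(-1)^k}2.$$

These entries lie in $[1/2,5/4]$. We get $x_1^k-x_2^k=(-1)^k/(k+2)$, while $x_1^k+x_2^k$ increases by $1/(2k+4)$ at step $k$. The iterates are therefore unbounded.

Suppose that step $k$ lowers $x_3$ by $\alpha_k:=2/(k+2)^2$. Then it lowers $J$ by at least $\alpha_k$, and the decrease predicted by the gradient is at most $2\alpha_k$. So every step passes the Armijo test with parameter $1/2$.

This can be arranged without perturbations, by taking $d_3^k=\alpha_k$ and $x_3^0=\sum_k\alpha_k$. It can also be arranged under Condition 2, by taking $d_3^k=1$ and summable perturbations that reset $x_3^k$ to $\alpha_k$.

## References

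1. H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013).
2. A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201.
3. J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
4. S. Bonettini, M. Prato, New convergence results for the scaled gradient projection method. *Inverse Problems* 31 (2015).
5. Y. Censor, R. Davidi, G. T. Herman, Perturbation resilience and superiorization of iterative algorithms. *Inverse Problems* 26 (2010).
6. H. Chen, A. M.-C. So, On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.
7. P. L. Combettes, B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization* 63 (2014).
8. A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications. arXiv:1211.3227.
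9. A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637.
10. A. R. De Pierro, On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Trans. Med. Imaging* 12 (1993).
11. C. S. Güntürk, N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv preprint (2019).
12. C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow. arXiv:1908.01089.
13. E. S. Helou, M. V. W. Zibetti, E. X. Miqueles, Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction. arXiv:1608.04952.
14. W. Jin, Y. Censor, M. Jiang, Bounded perturbation resilience of projected scaled gradient methods. arXiv:1507.07302.
15. B. Kirchheim, E. Kopecká, S. Müller, Do projections stay close together? *J. Math. Anal. Appl.* 350 (2009).
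16. W. Li, Remarks on convergence of the matrix splitting algorithm for the symmetric linear complementarity problem. *SIAM J. Optim.* 3 (1993).
17. S. Luo, T. Zhou, Superiorization of EM algorithm and its application in single-photon emission computed tomography (SPECT). arXiv:1209.6116.
18. Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46 (1993).
19. O. L. Mangasarian, Convergence of iterates of an inexact matrix splitting algorithm for the symmetric monotone linear complementarity problem. *SIAM J. Optim.* 1 (1991).
20. P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38 (1991).
21. R. Meshulam, On products of projections. *Discrete Math.* 154 (1996).
22. R. T. Rockafellar, The elementary vectors of a subspace of $R^N$. In: *Combinatorial Mathematics and Its Applications*, University of North Carolina Press (1969).
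23. E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length. arXiv:1707.04922.
24. P. Tseng, Z.-Q. Luo, On the convergence of the affine-scaling algorithm. *Math. Program.* 56 (1992).
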